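# Stochastic nonzero-sum games: vanishing frictions select the singular control equilibrium given by optimal stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two players push a Brownian state in opposite directions at a proportional cost. Their running profits may depend on time and on any number of Brownian factors. The profits are smooth, Lipschitz and strictly concave in the state, and each player's marginal profit tends to zero in the direction in which she pushes. When the players observe the state path and face speed limits and strongly convex adjustment costs, the finite-horizon game has exactly one closed-loop Nash equilibrium. We prove that, as these frictions vanish, the equilibrium paths and payoffs converge to those of a reflection equilibrium of the game of singular control. Its barriers are the boundaries of the unique threshold solution of a nonzero-sum game of stopping. The limit does not depend on the form or the relative size of the frictions, and the horizon may tend to infinity at the same time.

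**MSC2020 subject classification**: 91A15, 91A55, 93E20, 60G40, 35R35.

## 1 Introduction

Singular stochastic control describes an agent who can adjust a system very quickly. Since Bather and Chernoff [2] and Karatzas and Shreve [15], such problems have been solved by identifying the derivative of the value function with the value of a stopping problem. For one agent, infinite speed is a sound idealisation: optimal policies with a speed limit approximate the singular ones (see, e.g., [16]).

De Angelis and Ferrari [8] extended the link with stopping to two players who push a one-dimensional diffusion in opposite directions. They showed that a threshold equilibrium of a nonzero-sum game of stopping, such as those of [9], yields an equilibrium of the game of controls in which the state is reflected at the thresholds. Other equilibria of reflection type are constructed in [7, 10, 19].

In a game, however, it is not clear that the idealisation is sound. Back and Paulsen [1] pointed out how difficult it is to define feedback strategies for singular controls. In [8] a barrier cancels at once any push across it, so a player who deviates is treated as infinitely slower than her opponent. Simultaneous jumps are excluded by definition. Related games have many equilibria [6, 19]. One would therefore like to know whether the equilibrium obtained from the game of stopping describes players who are fast, but not infinitely fast.

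In this paper we show that it does, for Brownian dynamics and the concave profits of Assumption 2.1. We give each player a speed limit and a convex adjustment cost. On a finite horizon the resulting differential game has a single Nash equilibrium among all strategies that depend on the state path. Theorem 3.1 states that this equilibrium converges to reflection at the stopping boundaries, however the frictions are sent to zero. In particular, an arbitrarily large advantage in speed is worth nothing in the limit.

The thresholds are not assumed to exist. We prove that they exist, are unique, and are locally Lipschitz in time and in the factors where finite. We also allow states at which both players have a running incentive to act. These are ruled out by the condition $\hat x_1<\hat x_2$ used for existence in [8, Section 3.1].

The closest convergence result is due to Dianetti and Ferrari [11]. They prove that accumulation points of *open-loop* equilibria of submodular games with bounded speed are weak equilibria of the singular game. We know of no earlier result of this kind for the closed-loop games considered here. In stationary one-dimensional models, uniqueness results are available for threshold stopping rules [9], for reflection policies [7], and for a war of attrition with an evolving state [13].

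The main difficulty is that the Nash system has no comparison principle and its coefficients blow up in the limit. Where both players act below their speed limits, its first-order part can have non-real characteristic speeds, which is the instability described by Bressan and Shen [4]. We show by backward induction that this region is never reached. As long as the two action regions are apart, the marginal values almost solve the game of stopping. Conversely, any almost-solution of the game of stopping keeps the action regions apart.

Two classical ideas enter the proof. One is the use of directional monotonicity in obstacle problems (see [18]). The other is the sliding method [3], whose counterpart in equilibrium selection appears in [12].

Section 2 introduces the games, and Section 3 states and proves the main result. Section 4 gives an application to pollution control. The appendix treats the game with a fixed friction.

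## 2 Setting

### 2.1 The underlying diffusion

Let $m\ge0$. Let $(Y,X^0)$ be a Brownian motion in $\mathbb R^m\times\mathbb R$ with constant drift, constant positive definite covariance $\Sigma$ and generator $\mathcal A$. The drift of $X^0$ is denoted by $\mu$. We write $z=(t,y,x)$, $\mathbf e=(0,0,1)$ and $Z^0_s=(s,Y_s,X^0_s)$. The gradient in $(y,x)$ is $\nabla$, the gradient in $(t,y,x)$ is $D$, and distances are Euclidean. Given discount rates $r_1,r_2>0$, set
$$\mathcal L_i:=\partial_t+\mathcal A-r_i .$$
The running profits are $\pi_1,\pi_2:[0,\infty)\times\mathbb R^{m+1}\to\mathbb R$, and we put $f:=\partial_x\pi_1$, $g:=-\partial_x\pi_2$.

**Assumption 2.1.**

1. The functions $f$, $g$ and $\pi_i(\cdot,\cdot,0)$ are $C^2$ and bounded, with bounded first and second derivatives.
2. For each $L>0$, $\kappa_L:=\inf_{|x|\le L}\min\{-f_x,g_x\}>0$.
3. $f\to0$ as $x\to+\infty$ and $g\to0$ as $x\to-\infty$, uniformly in $(t,y)$.

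It follows that $f,g\ge\kappa_{L+1}$ for $|x|\le L$.

Below, positive constants $c,C$ depend only on $\mathcal A$, $r_i$ and $\pi_i$, and $c_L,C_L$ may also depend on $L$. *They never depend on the horizon or on the frictions.* The map $x\mapsto-x$ exchanges the players and preserves the assumption, so we usually argue for player 1 only.

### 2.2 The game of controls

Fix $T\in(0,\infty]$ and an initial point $z$. A control is an adapted, nondecreasing, right-continuous process on $[t,T)$ which is zero at $t-$. Given controls $\nu,\xi$, let $X=X^0+\nu-\xi$ and $Z_s=(s,Y_s,X_s)$. Player 1 maximises
$$\Psi_1(z;\nu,\xi):=\mathsf E_z\int_{[t,T)}e^{-r_1(s-t)}\big(\pi_1(Z_s)\,ds-d\nu_s\big).$$
Player 2 maximises $\Psi_2$, defined in the same way with $r_2,\pi_2,\xi$. Unit marginal costs are a normalisation.

Let $a,b$ be continuous functions of $(t,y)$ with values in $[-\infty,\infty)$ and $(-\infty,\infty]$ respectively, and with $\inf(b-a)>0$. Write $a_s=a(s,Y_s)$ and $b_s=b(s,Y_s)$. The *barrier strategies* answer the opponent's control by
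$$\nu^a[\xi]_s:=\sup_{t\le u\le s}(a_u-X^0_u+\xi_u)^+,\qquad \xi^b[\nu]_s:=\sup_{t\le u\le s}(X^0_u+\nu_u-b_u)^+ .$$
Their joint outcome $(X^*,\nu^*,\xi^*)$ is the unique solution of the Skorokhod problem in $[a_s,b_s]$, see [5]. Thus $a_s\le X^*_s\le b_s$, the control $\nu^*$ increases only when $X^*_s=a_s$, and $\xi^*$ only when $X^*_s=b_s$. These processes are continuous apart from an initial jump.

**Definition 2.2.** The barrier strategies form a Nash equilibrium if
$$\Psi_1(z;\nu,\xi^b[\nu])\le\Psi_1(z;\nu^*,\xi^*),\qquad \Psi_2(z;\nu^a[\xi],\xi)\le\Psi_2(z;\nu^*,\xi^*)$$
for all $z$ and all controls $\nu,\xi$ with finite expected discounted cost.

### 2.3 The game of stopping

Here player 1 chooses a stopping time $\tau_1$ to minimise
$$\mathsf E_z\Big[\int_t^{\tau_1\wedge\tau_2\wedge T}e^{-r_1(s-t)}f(Z^0_s)\,ds+e^{-r_1(\tau_1-t)}\mathbf 1_{\{\tau_1<\tau_2\wedge T\}}\Big].$$
Player 2 minimises the symmetric functional with $r_2$ and $g$.

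**Definition 2.3.** A *threshold solution* is a pair of continuous functions $p,q:[0,T]\times\mathbb R^{m+1}\to[0,1]$, vanishing at $t=T$, such that the sets $A=\{p\ge1\}$ and $B=\{q\ge1\}$ satisfy:

- (T1) $A=\{x\le a(t,y)\}$ and $B=\{x\ge b(t,y)\}$ for some extended real-valued $a,b$;
- (T2) $p=0$ on $B$ and $q=0$ on $A$;
- (T3) in the sense of distributions, $\mathcal L_1p+f\ge0$ off $B$ and $\mathcal L_2q+g\ge0$ off $A$, with equalities off $A\cup B$.

If $T=\infty$, the time interval is $[0,\infty)$ and there is no terminal condition.

By (T3), discounted $p(Z^0)$ plus the accumulated running cost is a submartingale until $Z^0$ enters $B$, and a martingale until it enters $A\cup B$. Hence the entry times of $A$ and $B$ form a Nash equilibrium of the game of stopping, with values $p$ and $q$.

### 2.4 The game with frictions

A *friction* for player $i$ consists of a speed limit $\bar u_i<\infty$ and a continuous, strongly convex cost $k_i:[0,\bar u_i]\to[0,\infty)$ with $k_i(0)=0$. Set
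$$H_i(v):=\max_{0\le u\le\bar u_i}\{(v-1)u-k_i(u)\}.$$
The maximiser $h_i=H_i'$ is bounded, Lipschitz and nondecreasing. Both $H_i$ and $h_i$ vanish on $(-\infty,1]$. We say that the frictions have *size at most* $\varepsilon$ if
$$h_i(1+\varepsilon)\ge1/\varepsilon,\qquad i=1,2. \tag{2.1}$$
Since $H_i(1+\varepsilon)\le\varepsilon h_i(1+\varepsilon)$, this holds when $\bar u_i\ge2/\varepsilon$ and $k_i(2/\varepsilon)\le1$. So the size tends to zero whenever $\bar u_i\to\infty$ and $k_i\to0$ pointwise. No relation between the two frictions is required.

Let $T<\infty$. Strategies are progressively measurable functionals $\alpha\in[0,\bar u_1]$ and $\beta\in[0,\bar u_2]$ of the path of $(Y,X)$. The law $\mathsf P^{\alpha,\beta}$ of that path is obtained from the law of $(Y,X^0)$ by the Girsanov transformation that adds the drift $\alpha-\beta$ to $X$. Player 1 maximises
$$J_1(\alpha,\beta):=\mathsf E_z^{\alpha,\beta}\int_t^Te^{-r_1(s-t)}\big(\pi_1(Z_s)-\alpha_s-k_1(\alpha_s)\big)ds,$$
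and player 2 maximises the analogous $J_2$. With $p=\partial_xV_1$ and $q=-\partial_xV_2$, the Nash system is
$$\mathcal L_1V_1+\pi_1+H_1(p)-h_2(q)p=0,\qquad \mathcal L_2V_2+\pi_2+H_2(q)-h_1(p)q=0, \tag{2.2}$$
with zero terminal data. Differentiating in $x$ gives
$$\begin{aligned}\mathcal L_1p+f+\partial_x\big(H_1(p)-h_2(q)p\big)&=0,\\ \mathcal L_2q+g-\partial_x\big(H_2(q)-h_1(p)q\big)&=0.\end{aligned} \tag{2.3}$$

**Proposition 2.4.** *System (2.3) with zero terminal data has a unique bounded mild solution, and it derives from a classical solution of (2.2). The functions $p,q$ are nonnegative and uniformly continuous, have bounded spatial gradients, and belong to $W^{1,2}_{k,\mathrm{loc}}$ for all $k<\infty$. For every initial point,*
$$\alpha=h_1(p),\qquad\beta=h_2(q)$$
*is the only Nash equilibrium, up to null sets, and its payoffs are $V_1,V_2$.*

The proof uses standard tools and is in the appendix.

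## 3 The main result

**Theorem 3.1.** *Let Assumption 2.1 hold. There are $\varepsilon_0,d>0$, independent of the horizon and of the frictions, with the following properties.*

*(a) If $T<\infty$ and the frictions have size at most $\varepsilon_0$, the sets $\{\alpha>0\}$ and $\{\beta>0\}$ of the equilibrium in Proposition 2.4 are at distance at least $3d$.*

*(b) For each $T\in(0,\infty]$ the game of stopping has exactly one threshold solution $(p,q)$. Its boundaries satisfy $b-a\ge3d$, and $a\vee(-L)$ and $b\wedge L$ are Lipschitz in $(t,y)$ for every $L>0$.*

*(c) Take finite horizons $T_n\to T\in(0,\infty]$ and any frictions of size at most $\varepsilon_n\to0$. Let $V^n_i,p_n,q_n,\alpha_n,\beta_n$ be given by Proposition 2.4. Realise the equilibrium state as the strong solution of*
$$X^n=X^0+\nu^n-\xi^n,\qquad d\nu^n_s=\alpha_n(s,Y_s,X^n_s)\,ds,\qquad d\xi^n_s=\beta_n(s,Y_s,X^n_s)\,ds .$$
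*Then $(p_n,q_n)\to(p,q)$ locally uniformly. For every initial point $z$ with $t<T$,*
$$(X^n,\nu^n,\xi^n)\to(X^*,\nu^*,\xi^*)\quad\text{a.s., locally uniformly on }(t,T),$$
*and $V^n_i(z)\to V_i^*(z):=\Psi_i(z;\nu^*,\xi^*)$.*

*(d) The barrier strategies at $a$ and $b$ form a Nash equilibrium of the game of controls, and $\partial_xV^*_1=p$, $\partial_xV^*_2=-q$.*

### 3.1 Approximate solutions of the game of stopping

We work on a slab $S=[t_0,T]\times\mathbb R^{m+1}$, and write $Q_\eta(z)=\{z':|z'-z|<\eta,\ t'\ge t\}$ for $\eta\le1$. We use three standard facts (see, e.g., [17]).

- (P1) Let $O$ be relatively open in $S$ and disjoint from $\{t=T\}$. Let $u$ be continuous and bounded below on $\overline O$. If $\mathcal L_iu\le0$ in $O$ and $u\ge0$ on $\partial O:=\overline O\setminus O$, then $u\ge0$. If $T<\infty$ and $u\in W^{1,2}_{k,\mathrm{loc}}$ for all $k$, we may add to $\mathcal L_i$ spatial terms of order one and zero with bounded measurable coefficients.
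- (P2) If $u\ge0$ is continuous and $\mathcal L_iu\le-1$ in $Q_\eta(z)$, then $u(z)\ge c(\eta)>0$.
- (P3) If $0\le u\le1$ and $\mathcal L_1u+f=0$ in $Q_\eta(z)$, then $|Du|+|u_{xx}|\le C\eta^{-2}$ in $Q_{\eta/2}(z)$.

Let $p^0(z):=\mathsf E_z\int_t^Te^{-r_1(s-t)}f(Z^0_s)ds$, and define $q^0$ likewise. Fix $\vartheta\in(0,1]$ and $R\ge1$, independent of $T$, such that
$$\begin{gathered}p^0,q^0\le\tfrac12\quad\text{for }t\ge T-2\vartheta,\\ p^0\le\tfrac14,\ f\le\tfrac{r_1}2\quad\text{for }x\ge R,\qquad q^0\le\tfrac14,\ g\le\tfrac{r_2}2\quad\text{for }x\le-R.\end{gathered} \tag{3.1}$$
Put $\kappa=\kappa_{R+4}$. Let $\rho(x)=\cosh(\theta x)$, with $\theta\in(0,1]$ so small that $\mathcal L_i\rho\le0$. Note that $\rho(x+\lambda)\le3\rho(x)$ for $|\lambda|\le1$.

For $\delta\in[0,1]$, a *$\delta$-solution* on $S$ is a pair of bounded continuous functions $p,q\ge0$, vanishing at $T$, such that $A=\{p\ge1\}$ and $B=\{q\ge1\}$ are disjoint, (T1) and (T3) hold, and
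$$p,q\le1+\delta\rho,\qquad p\le\delta\rho\ \text{ on }B,\qquad q\le\delta\rho\ \text{ on }A. \tag{3.2}$$
Threshold solutions are $0$-solutions.

Set $\hat p=(p-\delta\rho)^+$ and $\hat q=(q-\delta\rho)^+$, which take values in $[0,1]$. The open set $\{\hat p>0\}$ misses $B$, and zero is a subsolution because $f\ge0$. Pasting subsolutions gives $\mathcal L_1\hat p+f\ge0$ on all of $S$. Hence
$$\hat p\le p^0,\qquad \hat p(z)\le\mathsf E_z\,\hat p(Z^0_{t'})+\|f\|_\infty(t'-t)\quad\text{for }t\le t'\le T, \tag{3.3}$$
and similarly for $\hat q$.

**Lemma 3.2.** *Every $\delta$-solution satisfies, for $\lambda\in[0,1]$,*
$$p(z+\lambda\mathbf e)\le p(z)+3\delta\rho(x),\qquad q(z+\lambda\mathbf e)\ge q(z)-3\delta\rho(x). \tag{3.4}$$
*Moreover, there is a constant $d\in(0,\vartheta/4)$ with the following property. If $\delta\le d$, $|x_1|,|x_2|\le R+1$, $p(z_1)\ge1-d$ and $q(z_2)\ge1-d$, then $|z_1-z_2|\ge3d$.*

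*Proof. Step 1.* Let $O=\{z:t<T,\ z\notin A,\ z+\lambda\mathbf e\notin B\}$. For $z\in O$, (T1) shows that neither $z$ nor $z+\lambda\mathbf e$ lies in $A\cup B$. The function
$$U(z):=q(z+\lambda\mathbf e)-q(z)+3\delta\rho(x)$$
is nonnegative off $O$ by (3.2). In $O$ it satisfies $\mathcal L_2U\le g(z)-g(z+\lambda\mathbf e)\le0$. So $U\ge0$ by (P1). The same argument applies to $p$, which proves (3.4).

*Step 2.* Fix $|x_0|\le R+2$ and $\lambda\in(0,1]$, and set
$$N(z):=p(z+\lambda\mathbf e)+q(z)-1-4\delta\rho(x)-(x-x_0)^2 .$$
By (3.2), $N\le0$ outside $O':=O\cap\{|x-x_0|<1\}$. In $O'$ we have $\mathcal L_2N\ge-C$ and $\mathcal L_2U\le-\kappa\lambda$. Thus (P1) gives $\kappa\lambda N\le CU$. Evaluating at $x=x_0$ and using $U\le1-\hat q+6\delta\rho$, we obtain
$$\lambda\big(\hat p(z+\lambda\mathbf e)+\hat q(z)-1\big)\le C\big(1-\hat q(z)+\delta\big),\qquad|x|\le R+2. \tag{3.5}$$

*Step 3.* Put $\lambda=\sqrt{3d}$, and suppose that $z_1,z_2$ are as in the statement but $|z_1-z_2|<\lambda^2$. Then $\hat p(z_1),\hat q(z_2)\ge1-C\lambda^2$. For small $d$, (3.1) and (3.3) imply $t':=t_1\vee t_2+\lambda^2<T$ and
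$$\mathsf E_{z_1}\big[1-\hat p(Z^0_{t'})\big]+\mathsf E_{z_2}\big[1-\hat q(Z^0_{t'})\big]\le C\lambda^2 .$$
Both elapsed times lie in $[\lambda^2,2\lambda^2]$. Both Gaussian densities are therefore at least $c\lambda^{-m-1}$ on the ball of radius $2\lambda$ around $(y_1,x_1)$. Averaging over the ball of radius $\lambda$, we find a point $z$ with $|x|\le R+2$ and
$$\big(1-\hat p(z+\lambda\mathbf e)\big)+\big(1-\hat q(z)\big)\le C\lambda^2 .$$
Now (3.5) gives $\lambda(1-C\lambda^2)\le C\lambda^2$, which is false if $d$ is small enough. ∎

We fix this $d$. Let $(p,q)$ be either a threshold solution or the solution of (2.3). In both cases $(p,q)=(p^0,q^0)$ for $t\ge T-2\vartheta$: in the first by (3.3) and (T3), in the second by uniqueness. Suppose that the sets $A=\{p\ge1\}$ and $B=\{q\ge1\}$, taken within $S$, satisfy
$$A\subset\{x\le R\},\qquad B\subset\{x\ge-R\},\qquad\operatorname{dist}(A,B)\ge3d. \tag{3.6}$$
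For threshold solutions this follows from (3.3) and Lemma 3.2. With $\hat A:=A\cup(S\cap\{x\le-R-1\})$, define
$$\begin{aligned}O_1&:=\{z\in S:\operatorname{dist}(z,\hat A)<d,\ t<T-\vartheta\},\\ \Gamma_1&:=\{z\in S:\operatorname{dist}(z,\hat A)=d,\ t\le T-\vartheta\}.\end{aligned}$$
Define $O_2,\Gamma_2$ symmetrically. Then $A\subset O_1$, $\operatorname{dist}(O_1,B)\ge2d$ and $\partial O_1\subset\Gamma_1\cup\{t=T-\vartheta\}$.

For $z\in\Gamma_1$, the set $Q_d(z)$ lies in $S\cap\{|x|\le R+1\}$ and misses $A\cup B$. By (P3) there is a constant $C_0$ such that
$$|Dp|+|p_{xx}|\le C_0\quad\text{on }Q_{d/2}(z),\qquad z\in\Gamma_1. \tag{3.7}$$
With $c(\cdot)$ as in (P2), set $c_0:=\kappa\,c(d/2)$ and $\lambda_0:=\min\{d/4,\ c_0/(2+2C_0)\}$.

### 3.2 Separation of the action regions

In this subsection $(p,q)$ solves (2.3), the frictions have size at most $\varepsilon$, and $w:=-p_x$. We say that *condition (G) holds on $S$* if (3.6) holds and
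$$p(z+\lambda_0\mathbf e)\le p(z)+\lambda_0^2,\qquad q(z+\lambda_0\mathbf e)\ge q(z)-\lambda_0^2\qquad(z\in S,\ |x|\le R+1). \tag{3.8}$$

**Lemma 3.3.** *Let (G) hold on $S$ and let $\varepsilon\le c$. Then $p\le1-c_1$ on $\Gamma_1$, for a constant $c_1\in(0,\frac12)$. On $O_1$,*
$$w\ge0,\qquad q+|Dp|\le C,\qquad p\le1+C\varepsilon(1+x^-). \tag{3.9}$$
*On $O_1\cap\{x\ge-L\}$,*
$$q+|Dp|\le C_Lw,\qquad w\le C_L\sqrt{(1-p)^++\varepsilon}. \tag{3.10}$$
*The symmetric estimates hold on $O_2$. Finally, $(p,q)$ is a $\delta(\varepsilon)$-solution on $S$, where the function $\delta(\cdot)$ does not depend on $S$ or on the frictions, and $\delta(0+)=0$.*

*Proof.* We may assume $t_0<T-\vartheta$, since otherwise $(p,q)=(p^0,q^0)$ on $S$.

*Step 1: boundary values.* Let $z\in\Gamma_1$. On $Q_{d/2}(z)$, the function $u=p-p(\cdot+\lambda_0\mathbf e)+\lambda_0^2$ is nonnegative and satisfies $\mathcal L_1u\le-\kappa\lambda_0$. By (P2), $u(z)\ge c_0\lambda_0$. Taylor's formula and (3.7) give
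$$w(z)\ge c_0-(1+C_0)\lambda_0\ge c_0/2,\qquad 1>p(z-\lambda_0\mathbf e)\ge p(z)+c_0\lambda_0/4 .$$
At $t=T-\vartheta$ we have $(p,q)=(p^0,q^0)$. Altogether, on $\partial O_1$,
$$p\le1-c_1,\qquad q+|Dp|\le C,\qquad w\ge0,\qquad w\ge c_L\ \text{ if }x\ge-L. \tag{3.11}$$

*Step 2: linear equations.* Within distance $d$ of $O_1$ we have $\beta=0$, so
$$\mathcal Np+f=0,\qquad\mathcal N:=\mathcal L_1+\alpha\partial_x .$$
By Schauder estimates, $Dp$ is bounded and Hölder continuous on $\overline O_1$, with norms that may for now depend on the frictions. Set
$$\mathcal Mv:=\mathcal L_1v+\partial_x(\alpha v)=\mathcal Nv+\alpha_xv .$$
Its coefficients are bounded. For any first derivative $\partial$ in $(t,y,x)$, system (2.3) gives
$$\mathcal M(\partial p)=-\partial f,\qquad \mathcal Mw=f_x,\qquad\mathcal L_2q+\partial_x(\alpha q)=-g\qquad\text{in }O_1 .$$
Since $\alpha\,\partial p$ is Hölder continuous, $\nabla\partial p$ is locally bounded, and then $\partial p\in W^{1,2}_{k,\mathrm{loc}}$. So (P1) applies to these equations.

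First, $f_x<0$ and (3.11) give $w\ge0$ on $O_1$. Consequently $A$ has the form required in (T1), and $\alpha_x\le0$ a.e. in $S$. Large constants are then supersolutions of the above equations, which gives $q+|Dp|\le C$. In particular $\mathcal Mq$ is bounded by a constant.

Next let $\chi=((x+L)^-)^2$, and let $v$ be $q$ or $\pm\partial p$. Since $\alpha\chi_x\le0$ and $\alpha_x\chi\le0$, on $O_1\cap\{x>-L-1\}$ we have
$$\mathcal M\chi\le C,\qquad|\mathcal Mv|\le C,\qquad\mathcal Mw\le-\kappa_{L+R+1}.$$
For large $C_L$, the function $C_Lw+C\chi-v$ is thus a supersolution on this set. It is nonnegative on the boundary, by (3.11) and because $\chi(-L-1)=1$. Now (P1) proves the first inequality in (3.10).

*Step 3: upper bound for $p$.* Let $\ell(x)=1+\varepsilon+\varepsilon\|f\|_\infty(R+1-x)$, which is at least $1+\varepsilon$ on $O_1$. Assume $\varepsilon\le1$ and $\varepsilon|\mu|\|f\|_\infty\le r_1$. Then
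$$\mathcal N\ell\le-\varepsilon\alpha\|f\|_\infty .$$
On $O_1\cap\{p>\ell\}$ we have $\alpha\ge1/\varepsilon$ by (2.1), hence $\mathcal N(\ell-p)\le0$. On the boundary of this set $p=\ell$. By (P1) the set is empty, which completes (3.9).

*Step 4: approximate smooth fit.* Put $u=\ell+\varepsilon-p\ge\varepsilon$ and $\varphi=\sqrt u$. Since $\mathcal Nu\le\|f\|_\infty$,
$$\mathcal N\varphi=\frac{\mathcal Nu}{2\varphi}-\frac{r_1\varphi}2-\frac{\langle\Sigma\nabla u,\nabla u\rangle}{8\varphi^3}\le\frac{\|f\|_\infty}{2\varphi}-\frac{c\,u_x^2}{\varphi^3}.$$
Let $K$ be a large constant and $E=O_1\cap\{w>K\varphi\}$. On $E$ we have $\varepsilon\le\varphi\le1$, because $w\le C$. Also $u_x=w-\varepsilon\|f\|_\infty\ge K\varphi/2$ there. Hence $\mathcal N\varphi\le-1$ on $E$, and
$$\mathcal M(K\varphi)\le-K\le f_x=\mathcal Mw\quad\text{on }E.$$
By (3.11), $w\le K\varphi$ on $\partial O_1$. So (P1) shows that $E$ is empty, and the second inequality in (3.10) follows.

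*Step 5.* Off $B$ we have $\mathcal L_1p+f=\alpha w\ge0$, with equality off $A\cup B$. This is (T3). On $A$ we have $q\le C_L\sqrt\varepsilon$ for $x\ge-L$, and $q\le C\rho(x)/\rho(L)$ for $x<-L$. Thus (3.2) holds with
$$\delta(\varepsilon)=C\varepsilon+\inf_{L>0}\big(C_L\sqrt\varepsilon+C/\rho(L)\big).\qquad∎$$

**Proposition 3.4.** *There is $\varepsilon_0>0$, independent of $T$ and of the frictions, such that (G) holds on $[0,T]\times\mathbb R^{m+1}$ whenever $\varepsilon\le\varepsilon_0$.*

*Proof.* Choose $\varepsilon_0$ so that Lemma 3.3 applies and $\delta=\delta(\varepsilon_0)$ satisfies $\delta\le d$ and $3\delta\rho(R+1)\le\lambda_0^2/2$. By uniform continuity there is $\Delta>0$ such that $p$ and $q$ change by at most $\min\{d,\lambda_0^2/4\}$ over any time interval of length $\Delta$. The number $\Delta$ may depend on $T$ and on the frictions.

Condition (G) holds for $t_0=(T-2\vartheta)^+$. It suffices to show that, if it holds on $S=[t_0,T]\times\mathbb R^{m+1}$, then it holds with $(t_0-\Delta)^+$ in place of $t_0$.

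By Lemma 3.3, $(p,q)$ is a $\delta$-solution on $S$ and $\beta_x\ge0$ there. By (3.1) and (3.3), $p\le\frac12$ at $x=R$. For $x>R$,
$$\mathcal L_1p-\beta p_x-\beta_xp+f=0,\qquad f\le r_1/2 .$$
Hence (P1) gives $p\le\frac12$ on $S\cap\{x\ge R\}$. Likewise $q\le\frac12$ on $S\cap\{x\le-R\}$. The two inclusions in (3.6) therefore hold on the larger slab. So does (3.8), by (3.4) and the choice of $\delta$ and $\Delta$.

Finally, suppose that points $z_1\in A$ and $z_2\in B$ of the larger slab satisfy $|z_1-z_2|<3d$. Then $|x_1|,|x_2|\le R+1$. Replace each $t_j$ by $t_j\vee t_0$. This does not increase the distance, and gives points of $S$ at which $p\ge1-d$ and $q\ge1-d$ respectively. That contradicts Lemma 3.2. ∎

### 3.3 Uniqueness in the game of stopping

**Lemma 3.5.** *For each $T\in(0,\infty]$ there is at most one threshold solution.*

*Proof.* Let $(p,q)$ and $(\tilde p,\tilde q)$ be threshold solutions, and mark with a tilde the objects built from the second. Recall that $\mathcal L_1p+f\ge0$ everywhere. We first show that, for $\lambda\ge0$,
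$$p(\cdot+\lambda\mathbf e)\le\tilde p\ \text{ on }\tilde\Gamma_1\quad\Longrightarrow\quad a\le\tilde a+\lambda. \tag{3.12}$$
The inequality on the left also holds on $\tilde A$ and at $t=T-\vartheta$. By (P1) it holds on $\tilde O_1\setminus\tilde A$, where $\tilde p<1$. For $t<T-\vartheta$, this set contains every $(t,y,x)$ with $x$ slightly larger than $\tilde a(t,y)$, or sufficiently negative if $\tilde a(t,y)=-\infty$. At later times $a=-\infty$. This proves (3.12).

By (P2), $\tilde p\ge c$ on $\tilde\Gamma_1$. On the other hand $p\le p^0$, which tends to zero uniformly as $x\to\infty$. Using (3.12) and its symmetric version, we find $\lambda>0$ such that
$$a\le\tilde a+\lambda,\qquad b\le\tilde b+\lambda. \tag{3.13}$$

Now assume (3.13) for some $\lambda>0$, and put $u=\tilde p-p(\cdot+\lambda\mathbf e)$. Then $u\ge0$ on $\tilde A$, and also on $\tilde B$ because $\tilde B+\lambda\mathbf e\subset B$. Elsewhere $\mathcal L_1u\le f(\cdot+\lambda\mathbf e)-f\le0$. Hence $u\ge0$ everywhere.

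For $z\in\tilde\Gamma_1$ we have $\mathcal L_1u\le-\kappa(\lambda\wedge1)$ on $Q_d(z)$. So (P2) and (3.7) give, for $0\le\gamma<d/2$,
$$p(z+(\lambda-\gamma)\mathbf e)\le\tilde p(z-\gamma\mathbf e)-c_0(\lambda\wedge1)\le\tilde p(z)+C_0\gamma-c_0(\lambda\wedge1).$$
Take $\gamma=\min\{d/4,c_0/C_0\}(\lambda\wedge1)$. Then (3.12) yields $a\le\tilde a+\lambda-\gamma$. Exchanging both the players and the two solutions yields $b\le\tilde b+\lambda-\gamma$.

By iteration, (3.13) holds with $\lambda=0$. By symmetry the boundaries coincide, and (P1) gives $(p,q)=(\tilde p,\tilde q)$. ∎

### 3.4 Proof of Theorem 3.1

Part (a) follows from Proposition 3.4. For the rest, take a sequence as in (c) and extend $p_n,q_n$ by zero after $T_n$. For large $n$, Lemma 3.3 applies on $[0,T_n]$. We denote the corresponding sets by $A_n,B_n,O_i^n,\Gamma^n_i$.

*Step 1: compactness.* Let $0<\eta<d/2$. At distance at least $\eta$ from $B_n$ we have $|Dp_n|\le C\eta^{-2}$. This follows from (3.9) in $O^n_1$, from the formula for $p^0$ near $T_n$, and from (P3) elsewhere.

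Points within $2\eta$ of $B_n$ lie in $O_2^n$. There the symmetric forms of (3.9) and (3.10) give $q_n\ge1-C\eta$, and then $p_n\le C_L\sqrt{\eta+\varepsilon_n}$ for $|x|\le L$. Consequently
$$|p_n(z)-p_n(z')|\le C\eta^{-2}|z-z'|+C_L\sqrt{\eta+\varepsilon_n}$$
whenever $|z-z'|\le\eta$ and $|x|,|x'|\le L$. The same holds for $q_n$. By the Arzelà–Ascoli argument, a subsequence converges locally uniformly to a continuous pair $(p,q)$.

*Step 2: the limit is a threshold solution.* By (3.2) and (3.4), $p$ and $q$ take values in $[0,1]$, $p$ is nonincreasing in $x$ and $q$ is nondecreasing. This gives (T1). The terminal condition follows from the formulas for $p^0,q^0$. On compact subsets of $\{q<1\}$ we eventually have $q_n<1$, and similarly for $p$. So (T3) passes to the limit.

We claim that
$$\text{each compact subset of }\{p>1-c_1\}\text{ lies in }O^n_1\text{ for large }n. \tag{3.14}$$
Otherwise there are $z_n\notin O_1^n$ converging, along a subsequence, to $z$ with $p(z)>1-c_1$. Since $p_n(z_n)>\frac12$ eventually, we have $t_n<T_n-2\vartheta$. Decreasing the last coordinate of $z_n$, we meet $\Gamma^n_1$ before reaching $-R-1$, and there $p_n\le1-c_1$. In the limit this contradicts the monotonicity of $p$.

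By (3.14) and (3.10), $q=0$ on $A$. Symmetrically, $p=0$ on $B$. Thus $(p,q)$ is a threshold solution. By Lemma 3.5 it is the only one, and the whole sequence converges.

Again by (3.14) and (3.10), within $\{p>1-c_1,\ x>-L\}$ the function $p$ is nondecreasing in every direction $(\zeta,-C_L|\zeta|)$, $\zeta\in\mathbb R^{1+m}$. A segment with such a direction that starts in $A$ therefore stays in $A$ while $x>-L$. Hence $a\vee(-L)$ is $C_L$-Lipschitz. The same applies to $b\wedge L$, and (3.6) gives $b-a\ge3d$. This proves (b).

*Step 3: the rates blow up beyond the boundaries.* On compact subsets of $\{x>a\}$ we have $\alpha_n=0$ for large $n$. We show that
$$\alpha_n\to\infty\quad\text{locally uniformly on }\{x<a\}. \tag{3.15}$$
Suppose that, along a subsequence, $z_n\to z$ with $x<a(t,y)$ and $\alpha_n(z_n)\le N$. A compact convex neighbourhood of $z$ lies in $A$, hence eventually in $O^n_1$. By (3.10), $p_n\le p_n(z_n)$ on its intersection with the cone
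$$x'-x_n\ge C_L|(t',y')-(t_n,y_n)| .$$
For large $n$ these intersections contain a fixed open ball. On that ball $\alpha_n\le N$, so $0\le H^n_1(p_n)\le N(p_n-1)^+\to0$. Also $\beta_n=0$ and $p_n\to1$ there. Passing to the limit in (2.3) gives $f=r_1$ on the ball, which contradicts $f_x<0$.

*Step 4: convergence of paths.* To simplify notation take $t=0$. Upward pushes occur only in $\{x\le R\}$ and downward pushes only in $\{x\ge-R\}$. Therefore
$$|X^n_s|\le\Lambda_s:=|x|+R+2\sup_{u\le s}|X^0_u-x|. \tag{3.16}$$
Fix a path of $(Y,X^0)$, times $0<s_1<s_2<T$, and $\eta>0$. For large $n$ and $s\le s_2$, player 1 is idle when $X^n_s\ge a_s+\eta$. When $X^n_s\le a_s-\eta$ she alone acts, at a rate that tends to infinity uniformly. Symmetric statements hold at $b$. Since $X^0$ and the truncated barriers are uniformly continuous on $[0,s_2]$, for large $n$ we get
$$a_s-2\eta\le X^n_s\le b_s+2\eta,\qquad s_1\le s\le s_2. \tag{3.17}$$

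On a subinterval of $[s_1,s_2]$ where $X^n-X^*>2\eta$, we have $X^n>a+\eta$ and $X^*<b$. So $\nu^n$ and $\xi^*$ are constant there, and $X^n-X^*$ does not increase. Together with the symmetric argument, this gives
$$\sup_{[s_1,s_2]}|X^n-X^*|\le\max\{2\eta,\ |X^n_{s_1}-X^*_{s_1}|\}.$$
On the initial interval,
$$X^n_s\le\max\Big\{x,\ \sup_{u\le s_1}a_u+\eta\Big\}+\operatorname*{osc}_{[0,s_1]}X^0,\qquad s\le s_1, \tag{3.18}$$
and there is a symmetric lower bound. With (3.17), these bounds show that $\limsup_n|X^n_{s_1}-(x\vee a_0)\wedge b_0|\to0$ as $s_1,\eta\to0$. Since $X^*_0=(x\vee a_0)\wedge b_0$, we conclude that $X^n\to X^*$ locally uniformly on $(0,T)$.

Hence $\nu^n-\xi^n\to\nu^*-\xi^*$. Because $b-a\ge3d$, we can split $[0,s_2]$ into finitely many intervals, on each of which one given player is idle, both in the limit and for all large $n$. For the first interval this follows from (3.18) or its symmetric form. Thus $\nu^n$ and $\xi^n$ converge separately.

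*Step 5: convergence of payoffs.* The bound (3.16) also holds if player 1 deviates to $\alpha=0$. That deviation bounds $V_1^n$ from below, and dropping her costs bounds it from above. So
$$|V^n_1(z)|\le C(1+|x|)\big((T_n-t)\wedge1\big). \tag{3.19}$$
Let $I^n_s=\int_0^se^{-r_1u}(\alpha_n+k^n_1(\alpha_n))\,du$ be her accumulated cost. The Markov property, (3.16) and (3.19) give
$$\mathsf E\big[I^n_{T_n}-I^n_s\,\big|\,\mathcal F_s\big]\le Ce^{-r_1s}\Lambda_s\le\Theta:=C\sup_ue^{-r_1u}\Lambda_u\in L^2. \tag{3.20}$$
Therefore
$$\mathsf E(I^n_{T_n})^2=2\,\mathsf E\int_0^{T_n}(I^n_{T_n}-I^n_s)\,dI^n_s\le2\,\mathsf E[\Theta I^n_{T_n}],$$
and the total costs are bounded in $L^2$.

Since $H_1^n\ge0$, (3.9) gives $k_1^n(\alpha_n)\le(p_n-1)\alpha_n\le C\varepsilon_n\Lambda_s\alpha_n$ along the path. Step 4 then shows that $I^n_s\to\int_{[0,s]}e^{-r_1u}d\nu^*_u$ for $0<s<T$, almost surely and hence in $L^1$.

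If $T<\infty$, nobody acts after $T_n-2\vartheta$. If $T=\infty$, (3.20) bounds the tails uniformly in $n$. So the expected total costs converge. The running profits converge by (3.16) and dominated convergence. This proves (c). The identities $\partial_xV_1^*=p$ and $\partial_xV^*_2=-q$ follow from the convergence of $(p_n,q_n)$.

*Step 6: the limit is an equilibrium.* Let $\nu$ have finite expected discounted cost, and let $\xi=\xi^b[\nu]$. Then $X_s\le b_s$ and $-\Lambda_s\le X_s\le\Lambda_s+\nu_s$. Take $s_j\uparrow T$ with $s_j<T$, fix $\eta\in(0,1)$, and set
$$\tau=s_j\wedge\inf\{s:|Y_s|+\Lambda_s+\nu_s\ge j\}.$$
Before $\tau$, the process $Z-\eta\mathbf e$ stays in a compact subset of $\{x<b\}$. For large $n$ we have $\beta_n=0$ there, so $\mathcal L_1V_1^n+\pi_1\le0$ by (2.2). Moreover $0\le p_n\le1+o(1)$ uniformly for $x\ge-j-1$. Itô's formula yields
$$\begin{aligned}V^n_1(z-\eta\mathbf e)\ge\mathsf E\Big[&\int_0^\tau e^{-r_1s}\pi_1(Z_s-\eta\mathbf e)\,ds-(1+o(1))\int_{[0,\tau)}e^{-r_1s}d\nu_s\\&+e^{-r_1\tau}V^n_1(Z_{\tau-}-\eta\mathbf e)\Big].\end{aligned}$$
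Bound the last term using (3.19), and let $n\to\infty$ and then $j\to\infty$. That term disappears by dominated convergence, because $e^{-r_1s}\nu_s\le\int e^{-r_1u}d\nu_u$ and, if $T=\infty$, $e^{-r_1s}(\Lambda_s+\nu_s)\to0$. Letting $\eta\to0$ gives $V_1^*(z)\ge\Psi_1(z;\nu,\xi^b[\nu])$. The argument for player 2 is symmetric, and (d) follows. ∎

### 3.5 On the assumptions of Theorem 3.1

**Remark 3.6.** A threshold solution can exist without being the limit of the games with frictions. Let $m=0$, $X^0=x+\sigma W$ and $r_1=r_2=r$. Take $\pi_1=-\pi_2=\bar fx$ with a constant $\bar f>r$, so that items 2 and 3 of Assumption 2.1 fail. For $T=\infty$, solving the ordinary differential equations shows that every interval with
$$\cosh\big(\sqrt{2r}\,(b-a)/\sigma\big)=\bar f/(\bar f-r)$$
gives a threshold solution.

However, (2.3) is solved by $p=q=\bar f(1-e^{-r(T-t)})/r$. With equal frictions the players push against each other at equal rates whenever this number exceeds one. For long horizons both payoffs tend to $-\infty$ as the frictions vanish.

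**Remark 3.7.** The proof uses constant coefficients and constant marginal costs. The theorem therefore does not cover all the diffusions and costs allowed in [8]. Uniqueness in Proposition 2.4 concerns players who observe the state but not each other's actions. We do not claim that the frictionless game has no other equilibria, only that no other outcome is a limit of the equilibria of Section 2.4.

## 4 A game of pollution control

We consider a variant of the model in [8, Section 4]. The state is the logarithm of a polluting firm's capacity, and costs are proportional to changes in this logarithm. The firm pushes the state up and a regulator pushes it down. Let $m=0$, $T=\infty$ and $r_1=r_2=r$, and let the profits satisfy Assumption 2.1 and be independent of time. By uniqueness, the threshold solution is invariant under time shifts, so $a$ and $b$ are constants.

Suppose that $(v_1,v_2,a_*,b_*)$ satisfies the hypotheses of [8, Theorem 3.1] for this model, in the form with running profits given in Section 4 there. The maximum principle, applied to $v_1$ and then to $v_1'$, gives $v_1\ge0$ and $v_1'<0$ on $(a_*,b_*)$. Symmetrically, $v_2\ge0$ and $v_2'>0$ there. So $(v_1,v_2)$ is our threshold solution, and the equilibrium of [8] is the one selected as $\varepsilon\to0$ and $T\to\infty$.

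Let $x^\circ$ be the unique zero of $f-g$, which is the maximiser of $\pi_1+\pi_2$. If $f(x^\circ)>r$, both players have a running incentive to act near $x^\circ$, and the condition $\hat x_1<\hat x_2$ of [8] fails. Yet the selected equilibrium keeps the state in a band around the joint optimum.

**Corollary 4.1.** *In this model let $X^0=x+\sigma W$ and $f(x^\circ)>r$. Then $-\infty<a<x^\circ<b<\infty$ and*
$$b-a\sim\frac{\sigma}{\sqrt{2r}}\operatorname{arcosh}\frac{f(x^\circ)}{f(x^\circ)-r}\qquad\text{as }\sigma\to0 .$$

*Proof.* If $a=-\infty$, then $p(-\infty)=f(-\infty)/r>1$, which is impossible. Likewise $b<\infty$. By (T3), $p''$ is bounded below near $a$. Since $p\le1$, this forces $p'(a)=0$. Similarly $q'(b)=0$.

Put $\gamma=\sqrt{2r}/\sigma$. Solving the equations on $(a,b)$ and using $p(b)=q(a)=0$, we find
$$r=\gamma\int_a^b(f(x)-r)\sinh(\gamma(b-x))\,dx=\gamma\int_a^b(g(x)-r)\sinh(\gamma(x-a))\,dx .$$
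So the corresponding weighted means of $f$ and $g$ have a common value $F$, and
$$(F-r)\big(\cosh(\gamma(b-a))-1\big)=r. \tag{4.1}$$
As $f$ is strictly decreasing and $g$ strictly increasing, the means can agree only if $a<x^\circ<b$.

The mean of $x-a$ for the weight $\sinh(\gamma(b-x))$ is at most $1/\gamma$. Hence $F\ge f(x^\circ)-\|f'\|_\infty/\gamma$, and by (4.1) $\gamma(b-a)$ stays bounded as $\sigma\to0$. Then $b-a\to0$ and $F\to f(x^\circ)$, and (4.1) gives the claim. ∎

## Appendix: Proof of Proposition 2.4

Here constants may depend on $T$ and on the frictions. The description of equilibria by backward equations follows [14].

*Step 1: the Nash system.* Let $P_s$ be the semigroup of $\mathcal A$, and set $F_1=H_1(p)-h_2(q)p$ and $F_2=H_2(q)-h_1(p)q$. The mild form of the first equation in (2.3) is
$$p(t)=\int_t^Te^{-r_1(s-t)}\big(P_{s-t}f(s)+\partial_xP_{s-t}F_1(s)\big)ds,$$
and the second is analogous. The maps $F_i$ are locally Lipschitz in $(p,q)$ with linear growth, and $\|\partial_xP_sv\|_\infty\le Cs^{-1/2}\|v\|_\infty$. The contraction principle and the singular Gronwall lemma give a unique bounded solution on $[0,T]$.

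Since the $F_i$ are bounded, heat kernel estimates show that $p,q$ are uniformly Hölder continuous. Then so are the $F_i$, and Schauder estimates show that $\nabla p,\nabla q$ are bounded and Hölder continuous. Thus $\mathcal L_1p$ and $\mathcal L_2q$ are bounded, and $p,q\in W^{1,2}_{k,\mathrm{loc}}$.

The functions
$$V_i(t)=\int_t^Te^{-r_i(s-t)}P_{s-t}(\pi_i+F_i)(s)\,ds$$
solve (2.2) classically. They and their spatial gradients have at most linear growth. Applying (P1) to $\mathcal L_1p+(\alpha-\beta)p_x-\beta_xp=-f$ gives $p\ge0$. Likewise $q\ge0$.

*Step 2: best replies.* Work under the uncontrolled law, and let $M$ be the martingale part of $(Y,X)$. Given any strategy $\beta$, the Lipschitz backward equation
$$-dU^1_s=\big(\pi_1(Z_s)-r_1U_s^1+H_1(\mathsf p_s)-\beta_s\mathsf p_s\big)ds-N^1_s\cdot dM_s,\qquad U^1_T=0,$$
where $\mathsf p$ is the last component of $N^1$, has a unique square integrable solution. For every strategy $\alpha$, Girsanov's theorem gives
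$$J_1(\alpha,\beta)=U^1_t-\mathsf E^{\alpha,\beta}_z\int_t^Te^{-r_1(s-t)}\big(H_1(\mathsf p_s)-(\mathsf p_s-1)\alpha_s+k_1(\alpha_s)\big)ds .$$
So $\alpha$ is a best reply if and only if $\alpha=h_1(\mathsf p)$ almost everywhere. In the same way, $\beta$ is a best reply if and only if $\beta=h_2(\mathsf q)$, where $-\mathsf q$ is the last component of the analogous process $N^2$.

*Step 3: uniqueness.* By Step 2, Nash equilibria correspond to square integrable solutions of the backward system with drivers $\pi_i-r_iU^i+F_i(\mathsf p,\mathsf q)$. By Itô's formula, $(V_i(Z),\nabla V_i(Z))$ is one solution. Since $p,q$ are bounded and the $h_i$ are bounded and Lipschitz,
$$|F_i(\mathsf p,\mathsf q)-F_i(p,q)|\le C\big(|\mathsf p-p|+|\mathsf q-q|\big)\qquad\text{for all }(\mathsf p,\mathsf q)\in\mathbb R^2 .$$
The usual $L^2$ estimate for the difference of two solutions shows that every solution coincides with this one. ∎

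## References

1. K. Back, D. Paulsen. Open-loop equilibria and perfect competition in option exercise games. *Rev. Financ. Stud.* 22 (2009).
2. J. A. Bather, H. Chernoff. Sequential decisions in the control of a spaceship. *Proc. Fifth Berkeley Symp. Math. Statist. Probab.* 3 (1967).
3. H. Berestycki, L. Nirenberg. On the method of moving planes and the sliding method. *Bol. Soc. Brasil. Mat.* 22 (1991).
4. A. Bressan, W. Shen. Semi-cooperative strategies for differential games. *Internat. J. Game Theory* 32 (2004).
5. K. Burdzy, W. Kang, K. Ramanan. The Skorokhod problem in a time-dependent interval. *Stochastic Process. Appl.* 119 (2009).
6. P. Chlebicki, K. Lindensjö. Splitting infinity: a de Finetti game with state-dependent profit rates and singular control for diffusions. arXiv:2512.17438.
7. F. Dammann, N. Rodosthenous, S. Villeneuve. A stochastic non-zero-sum game of controlling the debt-to-GDP ratio. arXiv:2311.17711.
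8. T. De Angelis, G. Ferrari. Stochastic nonzero-sum games: a new connection between singular control and optimal stopping. *Adv. Appl. Probab.* 50 (2018); arXiv:1601.05709.
9. T. De Angelis, G. Ferrari, J. Moriarty. Nash equilibria of threshold type for two-player nonzero-sum games of stopping. *Ann. Appl. Probab.* 28 (2018).
10. T. De Angelis, F. Gensbittel, S. Villeneuve. Nash equilibria for dividend distribution with competition. arXiv:2312.07703.
11. J. Dianetti, G. Ferrari. Nonzero-sum submodular monotone-follower games: existence and approximation of Nash equilibria. *SIAM J. Control Optim.* 58 (2020).
12. D. Frankel, A. Pauzner. Resolving indeterminacy in dynamic settings: the role of shocks. *Quart. J. Econ.* 115 (2000).
13. G. Gieczewski. Evolving wars of attrition. *J. Econom. Theory* 224 (2025), 105967.
14. S. Hamadène, J.-P. Lepeltier, S. Peng. BSDEs with continuous coefficients and stochastic differential games. In *Backward Stochastic Differential Equations*, Pitman Res. Notes Math. 364 (1997).
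15. I. Karatzas, S. E. Shreve. Connections between optimal stopping and singular stochastic control I. Monotone follower problems. *SIAM J. Control Optim.* 22 (1984).
16. J. Li, G. Žitković. Existence, characterization, and approximation in the generalized monotone-follower problem. *SIAM J. Control Optim.* 55 (2017).
17. G. M. Lieberman. *Second Order Parabolic Differential Equations.* World Scientific, 1996.
18. A. Petrosyan, H. Shahgholian, N. Uraltseva. *Regularity of Free Boundaries in Obstacle-Type Problems.* American Mathematical Society, 2012.
19. J.-H. Steg. Strategic irreversible investment. arXiv:2410.17673.
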